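# Rate-Optimal Confidence Intervals for Hölder Canonical Graphons with Unknown Labels at Every Sparsity Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to constant factors, how short an honest confidence interval for a canonical graphon can be when the node labels are unknown. The graphon is Hölder continuous with exponent at most one, its degree function has slope bounded away from zero and infinity, and the sparsity factor $\rho\in(0,1]$ is known but arbitrary. Write $\lambda=n\rho$ for a graph with $n$ nodes. At an interior point of a Lipschitz graphon, the optimal length has order $(\lambda\log(e/\rho))^{-1/2}$ when $\lambda\ge\log n$, and order $\log\log n/\log n$ when $\lambda$ is constant. The lower bound holds at a linear graphon, even if the degree function is revealed. For the block averages of a Lipschitz graphon on a fixed grid, length of order $n^{-1/2}$ is attainable exactly when $\lambda$ is at least of order $\sqrt n/\log n$. When $\rho$ decays polynomially, a simultaneous band attains the pointwise rate on the whole unit square.**

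***Index Terms*—canonical graphon, confidence intervals, deconvolution, minimax lower bounds, sparse networks.**

## I. Introduction

A graphon specifies the probability that two nodes of a network are linked, as a function of their latent labels. If its degree function is strictly increasing, the graphon is called canonical, and its values are identifiable [2]. It then makes sense to ask for confidence intervals for these values.

Canonical graphons are usually estimated by sorting the nodes by degree and averaging over blocks [3], [4], [5]. This approach needs the degrees to diverge. The minimax theory of [6], [7] concerns integrated losses, either for the matrix of link probabilities or for the graphon up to relabeling. At bounded degree, [8] recovers the leading spectral part of a graphon with constant degree function. Bickel, Chen and Levina [9] estimate tree moments at bounded degree, and they point out that inverting these moments nonparametrically is badly conditioned. For block models with distinct degrees, [10] carries out such an inversion using stars and double stars.

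Less is known about uncertainty quantification. There are intervals for individual link probabilities [11] and limit theorems for the degree distribution [12], [13]. Su, Hannig and Lee [1] construct generalized fiducial intervals for the values and block averages of a canonical graphon. Their theory covers dense graphs with known labels, and they leave unknown labels as an open problem. Their main application, a Facebook network with edge density about 0.056, has unknown labels and is far from dense.

In this work, we find how far such guarantees can be extended by any method, fiducial or otherwise. We prove matching lower and upper bounds on the length of honest intervals at every sparsity level. For graphon values, the bounds cover all the Hölder exponents considered in [1]. For block averages, they cover Lipschitz graphons. One consequence is that the Lipschitz rate available with known labels survives the loss of the labels only in dense graphs. We are not aware of earlier matching bounds for either target in sparse graphs.

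The closest technical precedents concern mixing distributions. In Wasserstein distance, the rate for $N$ independent binomial counts with $t$ trials is $1/t$ or $(t\log N)^{-1/2}$, over suitable ranges of $t$ [14], [15]. For bounded Poisson mixtures it is $\log\log N/\log N$ [16]. We borrow polynomial approximation and moment matching from this literature and from [17], [18]. We also use a ratio of deconvolution kernels as in [19], the second moment method [20], and perturbations of the label distribution as in [7].

Our results do not follow from the mixture bounds. The degrees in a graph are dependent, and our Lipschitz lower bound holds even when their mixing distribution is known. The relevant logarithm in that case is $\log(e/\rho)$, which can be much smaller than $\log n$.

Sections II and III describe the model and two tools. Section IV constructs the estimators, Section V states the results, and Section VI concludes. All proofs are in Section VII.

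## II. Sparse Canonical Graphons

Let $n\ge3$, let $\rho\in(0,1]$ be known, and put $\lambda=n\rho$. We observe only the symmetric adjacency matrix $\boldsymbol A$ generated by
$$w_i\overset{iid}{\sim}\text{Uniform}(0,1),\qquad A_{ij}\mid \boldsymbol w\overset{ind}{\sim}\text{Bernoulli}(\rho\, g(w_i,w_j)),\quad i<j .$$
The model of [1] is the case $\rho=1$. The degree function is $d(s)=\int_0^1g(s,t)\,dt$.

**Definition 1.** (Graphon class) Fix $\alpha\in(0,1]$, $L\ge1$ and $0<\delta\le1/9$. The class $\mathcal G$ consists of the symmetric functions $g:[0,1]^2\to[0,1]$ such that, for all $s<s'$ and all $t$,
$$|g(s',t)-g(s,t)|\le L(s'-s)^\alpha,\qquad \delta\le\frac{d(s')-d(s)}{s'-s}\le L .$$

The numerical restrictions on $L$ and $\delta$ ensure that $\mathcal G$ contains our examples. As in [1], the targets are the values $g(u,v)$ and the block averages
$$p_{ij}=K^2\int_{b_i\times b_j}g,\qquad b_i=\left[\tfrac{i-1}K,\tfrac iK\right].$$

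**Definition 2.** (Optimal length) Fix $\gamma\in(0,1/2)$. A possibly randomized interval $I=I(\boldsymbol A)$ is *honest* for a target $T(g)$ if $\mathbb P_g(T(g)\in I)\ge1-\gamma$ for every $g\in\mathcal G$. The optimal length is
$$\mathcal L(T)=\inf_{I\text{ honest}}\ \sup_{g\in\mathcal G}\mathbb E_g|I| .$$

**Definition 3.** (Resolution) Put $\ell=\log(en^{1-\alpha}/\rho)$. Let $R>0$ be the unique solution of
$$R\log(1+R/\lambda)=\ell,$$
and put $\Delta=\min(R,\sqrt n)^{-\alpha}$.

The equation can be rewritten as $R/\lambda=e^{\ell/R}-1$. Hence
$$R\asymp\sqrt{\lambda\ell}\quad\text{if }\lambda\ge\ell,\qquad R\asymp\frac{\ell}{\log(e\ell/\lambda)}\quad\text{if }\lambda\le\ell .$$
Since $1+1/\lambda\le e/\rho$ and $x\le e^x-1\le xe^x$, we also have
$$R\ge1,\qquad \lambda\ell\le R^2\le\lambda\ell e^{\ell/R},\qquad 1/\lambda\le e^{\ell/R}. \tag{1}$$
Two further facts will be useful:
$$\ell\le4\log n\ \text{ if }R\ge4,\qquad R^2\le2n\ \text{ if }\alpha=1. \tag{2}$$
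The first follows from $\ell\le3\log n+\log(1/\lambda)\le 3\log n+\ell/4$. The second is trivial for $R<2$, and otherwise $R^2\le n\ell e^{1-\ell/2}\le2n$.

## III. Deconvolution of Degrees

### A. Unbiased polynomials

Let $V$ and $U$ be disjoint sets of $m$ nodes. For $i\in V$, let $D_i$ be the number of neighbors of $i$ in $U$. Write $(m)_j=m(m-1)\cdots(m-j+1)$. For a polynomial $P(z)=\sum_j\pi_jz^j$ of degree at most $m$, define
$$\widetilde P(D)=\sum_j\pi_j\frac{(D)_j}{\rho^j(m)_j}.$$

**Lemma 1.** Conditionally on the labels of $V$, the mean of $\widetilde P(D_i)$ is $P(d(w_i))$, and
$$\operatorname{Cov}\big(\widetilde P(D_i),\widetilde P(D_{i'})\big)=\sum_{j\ge1}\frac{P^{(j)}(d(w_i))\,P^{(j)}(d(w_{i'}))}{j!\,(m)_j}\,c_{ii'}^{\,j}.$$
Here $|c_{ii'}|\le1$ for $i\ne i'$, and $0\le c_{ii}\le1/\rho$.

This is a Hoeffding-type expansion; see [13] for a related one. The factor $1/\rho$ enters only the variances, so the dependence between different degrees remains mild after deconvolution.

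### B. A polynomial kernel

For an odd integer $r\ge3$, define the Jackson-type kernel and its normalized integral
$$J(z)=\left(\frac{\sin(r\arcsin(z/4))}{rz/4}\right)^4,\qquad H(z)=\frac{\int_{-1}^zJ}{\int_{-1}^1J}.$$
Up to sign, $\sin(r\arcsin y)$ is the Chebyshev polynomial of degree $r$. Thus $J$ and $H$ are polynomials of degree less than $4r$.

**Lemma 2.** There is an absolute constant $C$ such that, for $z\in[-1,1]$ and $j\ge0$,
$$|J^{(j)}(z)|+\frac{|H^{(j+1)}(z)|}{r}\le \frac{C(4r)^j}{(1+r|z|)^{4}},\qquad |H(z)-\mathbf 1\{z\ge0\}|\le \frac{C}{(1+r|z|)^{3}}.$$
Moreover, $J(t/r)\to(\sin(t/4)/(t/4))^4$ locally uniformly as $r\to\infty$.

## IV. Methodology

### A. Setup

Let $r$ be the largest odd integer not exceeding $\varepsilon\min(R,\sqrt n)$, where $\varepsilon$ is a small constant. If $r$ is below a large constant $r_0$, we report the interval $[0,1]$. Both constants are fixed in Section VII.

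Otherwise, choose six disjoint sets $V_0,U_0,V_1,U_1,V_2,U_2$, each of $m=\lfloor n/6\rfloor$ nodes. For $i\in V_l$, let $D_i$ count the neighbors of $i$ in $U_l$. For $P\in\{H,J\}$ and $x\in[0,1]$, let $P_i(x)$ be the unbiased estimator of $P(x-d(w_i))$ given by Lemma 1.

### B. Locating a label on the degree scale

The function $\widehat F(x)=m^{-1}\sum_{i\in V_0}H_i(x)$ estimates $F(x)=\operatorname{Leb}\{s:d(s)\le x\}$. By Lemma 2,
$$|\mathbb E\widehat F(x)-F(x)|\le C_1/r, \tag{3}$$
where $C_1\ge1$ depends only on $\delta$. Given $u\in[0,1]$, let $u'$ be the nearest point of $[2C_1/r,\,1-2C_1/r]$. We estimate $d(u)$ by
$$\widehat d(u)=\operatorname{Leb}\{x\in[0,1]:\widehat F(x)<u'\}.$$

### C. Graphon values

Put $x=\widehat d(u)$ and $y=\widehat d(v)$. For $P,P'\in\{H,J\}$, let
$$S(P,P')=\frac1{\rho m^2}\sum_{i\in V_1,\,j\in V_2}A_{ij}P_i(x)P'_j(y).$$
Let $\bar P_1$ be the average of $P_i(x)$ over $V_1$, and let $\bar P_2$ be the average of $P_j(y)$ over $V_2$. The estimator is
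$$\widehat g(u,v)=\frac{S(J,J)}{\bar J_1\bar J_2}.$$
A ratio with zero denominator is set to zero. No individual label is estimated.

### D. Block averages

Each $p_{ij}/K^2$ is a signed sum of four values of $G(u,v)=\int_0^u\int_0^vg$. Put $\widehat c_1=(\bar H_1-u)/\bar J_1$ and $\widehat c_2=(\bar H_2-v)/\bar J_2$, and define
$$\widehat G(u,v)=S(H,H)-\widehat c_1S(J,H)-\widehat c_2S(H,J)+\widehat c_1\widehat c_2S(J,J).$$
The corrections make the node weights average exactly to $u$ and $v$, which removes the leading bias.

## V. Theoretical Results

The constants in the three theorems do not depend on $n$ or $\rho$. They may depend on $\alpha,L,\delta,\gamma$ and on the quantities fixed in each statement. Let
$$g_0(s,t)=\frac13+\frac{s+t}6 ,$$
an affine image of the first test graphon in [1].

**Theorem 1.** Fix $(u,v)\in(0,1)^2$. For all $n\ge3$ and $\rho\in(0,1]$,
$$c\,\Delta\le\mathcal L(g(u,v))\le C\,\Delta .$$
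If $\alpha=1$, every honest interval satisfies $\mathbb E_{g_0}|I|\ge c\Delta$. This remains true if coverage is required only at those members of $\mathcal G$ that have the same degree function as $g_0$.

Thus the Lipschitz lower bound cannot be avoided by adapting to a very smooth truth, or by estimating the degree function more accurately. A single degree locates its label to within about $\lambda^{-1/2}$. By (1), the resolution $1/R$ is finer by a factor of at least $\sqrt\ell$.

**Theorem 2.** Fix $\kappa>0$ and suppose that $\rho\le n^{-\kappa}$. There is an estimator $\check g$ such that, for every $g\in\mathcal G$,
$$\mathbb P_g\Big(\sup_{[0,1]^2}|\check g-g|\le C\Delta\Big)\ge1-\gamma .$$

By Theorem 1, no honest band has a smaller order of maximal width. In this range, simultaneous coverage costs only a constant factor. It includes the boundary, where the experiments of [1] with unknown labels show undercoverage.

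**Theorem 3.** Let $\alpha=1$, and fix $K\ge2$ and $1\le i,j\le K$. For all $n\ge3$ and $\rho\in(0,1]$,
$$c\,(R^{-2}+n^{-1/2})\le\mathcal L(p_{ij})\le C\,(R^{-2}+n^{-1/2}).$$

Table I lists the main regimes.

TABLE I: Order of the optimal length for Lipschitz graphons.

| Range of $\lambda$ | Interior value $g(u,v)$ | Block average, fixed $K\ge2$ |
|---|---|---|
| constant | $\log\log n/\log n$ | $(\log\log n/\log n)^2$ |
| $\log n\le\lambda\le\sqrt n/\log n$ | $(\lambda\log n)^{-1/2}$ | $(\lambda\log n)^{-1}$ |
| $\sqrt n/\log n\le\lambda\le n$ | $(\lambda\log(e/\rho))^{-1/2}$ | $n^{-1/2}$ |

For comparison, with known labels a block estimate has standard deviation of order $K/\sqrt{n\lambda}$. Balancing this against the Lipschitz bias $1/K$ gives the pointwise rate $(n\lambda)^{-1/4}$.

**Corollary 1.** Let $\rho=\rho_n$ and $n\to\infty$, with $(u,v)\in(0,1)^2$ and $K\ge2$ fixed.

(i) $\mathcal L(g(u,v))\to0$ if and only if $\lambda\ge n^{-o(1)}$.

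(ii) If $\alpha=1$ and $n\lambda\to\infty$, then $\mathcal L(g(u,v))=O((n\lambda)^{-1/4})$ if and only if $\liminf\rho>0$.

(iii) If $\alpha=1$, then $\mathcal L(p_{ij})=O(n^{-1/2})$ if and only if $\liminf\lambda\log n/\sqrt n>0$.

## VI. Concluding Remarks

We have found the optimal order of interval length, with unknown labels and arbitrary sparsity, for interior values of graphons in $\mathcal G$ and for fixed block averages in the Lipschitz case. The lower bounds apply to every honest procedure, including any extension of the fiducial sampler in [1].

Our intervals establish attainability, but their constants are not tuned for practice, and they use $\rho,\alpha,L$ and $\delta$. We have not shown that the pointwise rate is optimal on the boundary of the square. Whether a fiducial construction can attain these rates remains open.

## VII. Technical Details

### A. Proof of Lemma 1

Let $X=(A_{il}/\rho)_{l\in U}$, and let $e_j$ be the $j$th elementary symmetric polynomial. Then $\widetilde P(D_i)=\sum_j\pi_je_j(X)/\binom mj$. This is the unique symmetric multi-affine polynomial in $X$ that equals $P$ on the diagonal. By uniqueness and Taylor's formula, for every $z$,
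$$\widetilde P(D_i)=\sum_{j\ge0}\frac{P^{(j)}(z)}{(m)_j}\,e_j(X-z\mathbf 1).$$

Take $z=d(w_i)$, and define $X',z'$ in the same way for $i'$. Given the labels of $V$, the pairs $(X_l-z,X'_l-z')$ are centered and i.i.d. over $l$. Let $c_{ii'}$ be the covariance within a pair. Then
$$\mathbb E\big[e_j(X-z\mathbf 1)\,e_{j'}(X'-z'\mathbf 1)\big]=\mathbf 1\{j=j'\}\binom mjc_{ii'}^{\,j},$$
which gives the mean and the covariance formula. For $i\neq i'$, $c_{ii'}$ is the covariance of $g(w_i,w_l)$ and $g(w_{i'},w_l)$, so $|c_{ii'}|\le1$. Finally, $c_{ii}\le\mathbb EX_l^2\le1/\rho$. ■

### B. Proof of Lemma 2

On the complex disc $|\zeta|\le2$, the derivative of $\arcsin(\zeta/4)$ has modulus at most $1/3$. Since $|\sin a|\le\min(1,|a|)e^{|\operatorname{Im}a|}$, it follows that
$$|J(\zeta)|\le C(1+r|\zeta|)^{-4}e^{4r|\operatorname{Im}\zeta|/3}.$$
For $1\le j\le4r$, Cauchy's estimate on the circle of radius $j/(4r)$ about $z$ gives
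$$|J^{(j)}(z)|\le C\,\frac{j!}{j^j}\,e^{j/3}(1+j/4)^4\,(4r)^j(1+r|z|)^{-4}.$$
By Stirling's formula, $j!\,j^{-j}e^{j/3}(1+j/4)^4$ is bounded. Derivatives of order above $4r$ vanish.

The stated limit is immediate from the definition of $J$, and it implies $\int_{-1}^1J\ge c/r$. The bounds on $H$ follow. ■

### C. Tools for the lower bounds

Suppose that $g,g'\in\mathcal G$ and $\operatorname{TV}(\mathbb P_g,\mathbb P_{g'})\le1/2-\gamma$. An interval with coverage $1-\gamma$ at both graphons contains both targets with $\mathbb P_g$-probability at least $1/2-\gamma$. Hence
$$\mathbb E_g|I|\ge(1/2-\gamma)\,|T(g)-T(g')|. \tag{4}$$

For constants $M\ge1$ and $0<\epsilon\le1/2-\gamma$, define
$$k=\lceil M\min(\ell,R)\rceil,\qquad h=\frac1{\lceil7MR/\epsilon\rceil},\qquad \tau=\epsilon e^{-M\ell}. \tag{5}$$
Then $h\asymp1/R$ and $(2k+1)h\le\epsilon$. By (1), $\lambda h^2\le\epsilon^2$. For $|j|\le k$, let
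$$a_j=(-1)^j\binom{2k}{k+j}\Big/\binom{2k}{k}.$$
These coefficients satisfy $a_0=1$, $|a_j|\le1$, $a_{-j}=a_j$ and $\sum_ja_j=0$.

**Lemma 3.** For $|t|\le kh$, let $Q_t$ be the joint law of at most $n$ independent Bernoulli variables with parameters $\rho q_l(t)$. Suppose that each $q_l$ is affine, takes values in $[1/4,3/4]$, and has slope at most $1/2$ in absolute value. Then $\nu=\sum_ja_jQ_{jh}$ satisfies
$$\sum_y|\nu(y)|\le\tau,\qquad \sum_y\frac{\nu(y)^2}{\int_{-kh}^{kh}Q_t(y)\,dt}\le\frac{\tau^2}h .$$

*Proof.* We have $Q_{t+s}(y)/Q_t(y)=\prod_l(1+s\zeta_l)$, where
$$\zeta_l=\frac{\rho q_l'\,(y_l-\rho q_l(t))}{\rho q_l(t)(1-\rho q_l(t))}.$$
Under $Q_t$, the $\zeta_l$ are independent and centered, with variances at most $4\rho$. Therefore $\partial_t^{2k}Q_t/Q_t=(2k)!\,e_{2k}(\zeta)$, and
$$\sum_y\frac{(\partial_t^{2k}Q_t(y))^2}{Q_t(y)}\le(2k)!\,(4\lambda)^{2k}\le(8k\lambda)^{2k}.$$

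Let $\pi\le1/h$ be the density of a sum of $2k$ independent uniform variables on $[-h/2,h/2]$. The integral formula for a central difference gives
$$|\nu(y)|\le h^{2k}\int|\partial_t^{2k}Q_t(y)|\,\pi(t)\,dt .$$
Apply the Cauchy–Schwarz inequality in $y$ for the first claim, and in $t$ for the second. This proves both claims with $(8k\lambda h^2)^k$ in place of $\tau$.

It remains to bound this quantity. Put $k_0=\min(\ell,R)\ge1$. If $\ell\le R$, then $k_0\lambda/R^2\le1$ by (1). If $\ell>R$, then $k_0\lambda/R^2=1/(e^{\ell/R}-1)$. In both cases $k_0\lambda/R^2\le3e^{-\ell/k_0}$. Since $Mk_0\le k\le2Mk_0$, we obtain $8k\lambda h^2\le\epsilon e^{-\ell/k_0}$, and hence $(8k\lambda h^2)^k\le\tau$. ■

### D. Proof of Theorem 1: lower bound

Take $\epsilon$ smaller than $u,v,1-u$ and $1-v$. If $u\ne v$, also take $\epsilon<|u-v|$.

*1) The case $\alpha=1$.* Use (5) with $M=1$, so that $\tau\le\rho$. Let $\Lambda(x)=(1-2|x|)_+$ and
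$$\varphi(x)=\sum_ja_j\Lambda(x/h-j),\qquad \Phi(s)=\varphi(s-u)\pm\varphi(s-v).$$
Choose the sign so that $\pm\varphi(u-v)\ge0$. As $\varphi$ is even and $\varphi(0)=1$, we have $|\Phi(u)\Phi(v)|\ge1$. Also $|\Phi|\le2$, $\int_0^1\Phi=0$, and $\Phi$ is $(4/h)$-Lipschitz. With $\eta=h/16$, set
$$g_1(s,t)=g_0(s,t)+\frac\eta3\,\Phi(s)\Phi(t).$$
Then $g_1\in\mathcal G$, it has the same degree function as $g_0$, and $|g_1(u,v)-g_0(u,v)|\ge h/48$.

To compare the two laws, we pass to a more informative experiment. Under hypothesis $\iota\in\{0,1\}$, generate independently, given the labels,
$$Y_{ij}\sim\text{Bernoulli}\big(\rho(1+2w_i)/4\big),\quad i\ne j,$$
$$Z_{ij}\sim\text{Bernoulli}\big(\rho[1/2+\iota\eta\Phi(w_i)\Phi(w_j)]\big),\quad i<j .$$
Choosing each $A_{ij}$ independently and uniformly among $Y_{ij},Y_{ji},Z_{ij}$ produces a graph with graphon $g_\iota$. So it suffices to bound the $\chi^2$ divergence between the two laws of $(Y,Z)$.

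Let $Y_i=(Y_{ij})_{j\ne i}$. The pairs $(w_i,Y_i)$ are i.i.d., with the same law under both hypotheses. Under $\iota=0$, they are independent of $Z$. Let $w_i'$ be a conditionally independent copy of $w_i$ given $Y_i$, and put $\xi_i=\Phi(w_i)\Phi(w_i')$. Squaring the likelihood ratio and integrating over $Z$ gives
$$1+\chi^2=\mathbb E\prod_{i<j}(1+\beta\xi_i\xi_j)\le\mathbb E\exp\Big\{\frac\beta2\Big(\sum_i\xi_i\Big)^2\Big\}, \tag{6}$$
where
$$\beta=\frac{\rho^2\eta^2}{(\rho/2)(1-\rho/2)}\le4\rho\eta^2 .$$
All factors in the product are positive, and $\beta n\le\epsilon^2/64$.

The $\xi_i$ are i.i.d. in $[-4,4]$, with mean $\bar\xi=\mathbb E\big[(\mathbb E[\Phi(w_1)\mid Y_1])^2\big]$. Let $Q_s$ be the law of $Y_1$ given $w_1=s$. Then
$$\mathbb E\big[\varphi(w_1-u)\mathbf 1\{Y_1=y\}\big]=\int_{-h/2}^{h/2}\Lambda(z/h)\sum_ja_jQ_{u+z+jh}(y)\,dz,$$
while $\mathbb P(Y_1=y)=\int_0^1Q_s(y)\,ds$. By Minkowski's inequality and the second bound of Lemma 3, $\mathbb E[\varphi(w_1-u)\mid Y_1]$ has $L^2$ norm at most $\sqrt h\,\tau/2$. The same holds for $v$. Thus $\bar\xi\le h\tau^2$, and $n\bar\xi^2\le\lambda h^2\le1$.

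Put $\Xi=\sum_i(\xi_i-\bar\xi)$. Hoeffding's lemma gives $\mathbb Ee^{t\Xi}\le e^{8nt^2}$. Averaging over $t\sim\mathcal N(0,2\beta)$ yields $\mathbb Ee^{\beta\Xi^2}\le(1-32\beta n)^{-1/2}$. By (6),
$$1+\chi^2\le e^{\beta n^2\bar\xi^2}\,\mathbb Ee^{\beta\Xi^2}\le e^{\epsilon^2/64}(1-\epsilon^2/2)^{-1/2}\le1+\epsilon^2 .$$
The total variation distance is therefore at most $\epsilon$. Now (4) gives $\mathbb E_{g_0}|I|\ge c/R$, and $1/R\ge\Delta/\sqrt2$ by (2).

*2) The case $\alpha<1$.* Let $f$ be a probability density on $[0,1]$ with values in $[1/2,3/2]$, and let $\psi$ be its quantile function. Write $g^f(s,t)=g(\psi(s),\psi(t))$. A graph from $g^f$ has the same law as a graph from $g$ whose labels have density $f$.

For $1/h$ an integer, consider
$$g(s,t)=g_0(s,t)+\frac{h^\alpha}{100}\sin\frac{2\pi(s+t-u-v)}h .$$
Its values lie in $[1/4,3/4]$, and its Hölder constant is at most $1/4$. We will use two densities $f$, each with the following properties:

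- $f-1$ is a linear combination of indicators of intervals of length $h$ contained in $(u-\epsilon,u+\epsilon)$;
- $\psi(u)=u-h/6$.

By the first property, the sine term integrates to zero against $f$. So the degree function of $g^f$ is a constant plus $\psi(s)/6$, with slope in $[1/9,1/3]$. Since $\psi$ is 2-Lipschitz, both $g$ and $g^f$ belong to $\mathcal G$. Moreover, $\psi(v)=v$ unless $v=u$. In either case,
$$g(u,v)-g^f(u,v)\ge\frac{\sqrt3}{200}\,h^\alpha. \tag{7}$$

For the first density, use (5) with $M=1/(1-\alpha)$, so that $M\ell\ge\log n$. With $z=u-h/2$, take
$$f(s)=1+\frac12\sum_ja_j\,\mathbf 1\{|s-z-jh|<h/2\}. \tag{8}$$
Since $\sum_{j\le0}a_j=1/2$, we have $\int_0^uf=u+h/4$. The density is $3/2$ on $(u-h,u)$, so $\psi(u)=u-h/6$.

Change the label laws from uniform to $f$ one node at a time, conditioning on all the other labels. Only the law of that node's row changes. The change is $\frac12\int_{|x-z|<h/2}\nu_x\,dx$, where $\nu_x$ is the measure of Lemma 3 with $q_l(t)=g(x,w_l)+t/6$. Here we used that the sine term has period $h$. Summing over the nodes,
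$$\operatorname{TV}(\mathbb P_g,\mathbb P_{g^f})\le nh\tau\le\epsilon. \tag{9}$$
By (4) and (7), $\mathcal L(g(u,v))\ge cR^{-\alpha}$.

For the second density, take instead $h=1/\lceil\sqrt n/\epsilon^2\rceil$ and $k=\lfloor\epsilon/(2h)\rfloor$. Let $f-1$ equal $1/(6k-1)$ on $[u-kh,u)$, equal $-1/(6k-1)$ on $[u,u+kh)$, and vanish elsewhere. Again $\psi(u)=u-h/6$. Also $\int(f-1)^2\le\epsilon^3/n$, so the two laws of the label vector have $\chi^2$ divergence at most $e^{\epsilon^3}-1$. Their total variation distance is at most $\epsilon$. Hence $\mathcal L(g(u,v))\ge cn^{-\alpha/2}$. ■

### E. Proof of Theorem 1: upper bound

If $r<r_0$, then $\Delta$ is bounded below by a constant and the interval $[0,1]$ suffices. Assume $r\ge r_0$, so that $R\ge1/\varepsilon$.

For later use, we allow any $(u,v)\in[0,1]^2$ and any $m$ with $n/C_0\le m\le n/6$. In steps 1 to 4, the constants $c,C$ and $r_0$ depend only on $\alpha,L,\delta,C_0$, and not on $\varepsilon$. We take $\varepsilon$ small enough that $4r\le m/2$.

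*1) Error levels.* Define
$$B=e^{\alpha\ell/16},\qquad \sigma^2=\frac1n+\frac B{nr},\qquad \theta=r^2\sigma^2+\frac{B^2r^{2+2\alpha}}{n\lambda}.$$
By (2), $B\le n^{1/4}$, so $Br/n\le\varepsilon n^{-1/4}$. By (1), $r^2/\lambda\le\varepsilon^2\ell e^{\varepsilon\ell}$. Also $\lambda^\alpha/n\le(\rho n^{\alpha-1})^\alpha=e^{\alpha(1-\ell)}$. The last term of $\theta$ equals $B^2(r^2/\lambda)^{1+\alpha}\lambda^\alpha/n$. For $\varepsilon\le\alpha/128$, these bounds give
$$\theta\le\frac{r^2}n+\varepsilon n^{-1/4}+C\varepsilon^2e^{-\alpha\ell/2}\le C\varepsilon. \tag{10}$$
In particular, we may assume $\theta\le1$.

*2) Covariances.* Fix $x\in[0,1]$ and put $\omega_x(s)=1+r|x-d(s)|$. The lower bound on the slope of $d$ gives $\int\omega_x^{-2}\le C/r$. We claim that, for $P\in\{H,J\}$ and distinct $i,i'\in V_l$, conditionally on their labels,
$$|\operatorname{Cov}(P_i(x),P_{i'}(x))|\le\frac{Cr^2/n}{\omega_x(w_i)^4\,\omega_x(w_{i'})^4},\qquad \operatorname{Var}P_i(x)\le\frac{CB}{\omega_x(w_i)^8}. \tag{11}$$

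Apply Lemmas 1 and 2, with $(m)_j\ge(m/2)^j$. For the covariance, the remaining series is at most $e^{32r^2/m}-1\le Cr^2/n$. For the variance, it is at most $\sum_{j\le4r}(Cr^2/\lambda)^j/j!$. For $b>0$ and $t=N/(N+b)$,
$$\sum_{j\le N}\frac{b^j}{j!}\le t^{-N}e^{tb}\le(1+b/N)^{2N}.$$
So, for small $\varepsilon$, the variance series is at most
$$(1+Cr/\lambda)^{8r}\le(1+R/\lambda)^{8\varepsilon R}=e^{8\varepsilon\ell}\le B .$$
This proves (11).

Let $\widehat\mu$ be the random signed measure that puts mass $P_i(x)/m$ at $w_i$, for each $i\in V_l$. Its mean is $\mu(ds)=P(x-d(s))\,ds$. Its covariance measure $\Gamma=\mathbb E[\widehat\mu\otimes\widehat\mu]-\mu\otimes\mu$ is the sum of three parts:

- a density equal to $1-1/m$ times the conditional covariance in (11);
- a measure on the diagonal with density $m^{-1}\mathbb E[P_i(x)^2\mid w_i=s]$;
- the measure $-m^{-1}\mu\otimes\mu$.

Integrating (11) gives
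$$\int d|\Gamma|\le C\sigma^2,\qquad\text{and, if }P=J,\qquad\int\omega_x(s)\omega_x(s')\,d|\Gamma|\le C\sigma^2. \tag{12}$$

*3) Accuracy of $\widehat d$.* Let $\omega_*=\min_s\omega_x(s)$. Then $\int\omega_x^{-4}\le C/(r\omega_*^2)$. By Lemma 2, $H(x-d(s))$ is within $C\omega_*^{-3}$ of a constant in $s$. The same decomposition of $\Gamma$ therefore gives
$$\operatorname{Var}\widehat F(x)\le C\sigma^2/\omega_*^2 .$$

Suppose that $t=|x-d(u')|\ge2C_1L/r$. We claim that
$$|F(x)-u'|\ge2C_1/r,\qquad \omega_*|F(x)-u'|\ge ct .$$
For $x\in[d(0),d(1)]$, both follow from $|F(x)-u'|\ge t/L$. For $x>d(1)$, we have $F(x)-u'=1-u'\ge2C_1/r$ and
$$t\le x-d(1)+L(1-u')\le C\omega_*(1-u').$$
The case $x<d(0)$ is symmetric.

By (3) and Chebyshev's inequality, the indicators of $\{\widehat F(x)<u'\}$ and $\{x<d(u')\}$ disagree at such an $x$ with probability at most $C\sigma^2/t^2$. The set of these disagreements thus has expected measure at most $C\sigma^2r$. By Markov's inequality, its measure exceeds $1/r$ with probability at most $C\theta$. The remaining $x$ have measure at most $4C_1L/r$, and $|u-u'|\le2C_1/r$. Hence
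$$\mathbb P\big(|\widehat d(u)-d(u)|>C/r\big)\le C\theta. \tag{13}$$

*4) Accuracy of $\widehat g$.* Condition on the subgraph on $V_0\cup U_0$, which is independent of the subgraph on the other four sets. Suppose that $x=\widehat d(u)$ and $y=\widehat d(v)$ are as accurate as in (13). Then $\omega_x(s)\asymp1+r|s-u|$, and likewise for $y$ and $v$.

The range of $d$ contains an interval of length $1/r$ within distance $C/r$ of $x$. By the limit in Lemma 2, for $r\ge r_0$,
$$\mathbb E\bar J_1\ge L^{-1}\int_{d(0)}^{d(1)}J(x-z)\,dz\ge c/r .$$
The same holds for $\bar J_2$. By (12) and Chebyshev's inequality,
$$\mathbb P\big(\min(\bar J_1,\bar J_2)<c/(2r)\big)\le C\theta. \tag{14}$$

Let $\widehat\mu_1,\widehat\mu_2$ be the independent measures built from $P_i(x)$ on $V_1$ and from $P'_j(y)$ on $V_2$. For a bounded function $q$,
$$\operatorname{Var}\iint q\,d\widehat\mu_1d\widehat\mu_2=\int q(s,t)q(s',t')\,d\big[\Gamma_1\otimes\mu_2^{\otimes2}+\mu_1^{\otimes2}\otimes\Gamma_2+\Gamma_1\otimes\Gamma_2\big]. \tag{15}$$
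In each product, the first factor acts on $(s,s')$ and the second on $(t,t')$. The edges between $V_1$ and $V_2$ are independent given the labels and the weights, so
$$\mathbb E\Big(S(P,P')-\iint g\,d\widehat\mu_1d\widehat\mu_2\Big)^2\le\frac{\mathbb EP_i(x)^2\ \mathbb EP'_j(y)^2}{\rho m^2}. \tag{16}$$

Take $P=P'=J$ and $q=g-g(u,v)$. Then $|q(s,t)|\le Cr^{-\alpha}\omega_x(s)\omega_y(t)$. Hence the mean of $\iint q\,d\widehat\mu_1d\widehat\mu_2$ is at most $Cr^{-\alpha-2}$ in absolute value. By (12) and (15), its variance is at most
$$Cr^{-2\alpha}(\sigma^2r^{-2}+\sigma^4)\le C\theta r^{-2\alpha-4}.$$
By (11), $\mathbb EJ_i(x)^2\le CB/r$. So (16) is also at most $C\theta r^{-2\alpha-4}$.

It follows that $|S(J,J)-g(u,v)\bar J_1\bar J_2|\le Cr^{-\alpha-2}$, except with probability $C\theta$. Together with (13) and (14), this gives
$$\mathbb P_g\big(|\widehat g(u,v)-g(u,v)|>Cr^{-\alpha}\big)\le C\theta, \tag{17}$$
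uniformly over $g\in\mathcal G$ and $(u,v)\in[0,1]^2$.

By (10), we can fix $\varepsilon$ so that the right side is at most $\gamma$. Then $\widehat g(u,v)\pm Cr^{-\alpha}$ is honest, and its length has order $\Delta$. ■

### F. Proof of Theorem 2

We may assume $\kappa\le1/2$. Fix an odd integer $N\ge8/(\alpha\kappa)$, and split the nodes into $N$ groups of size $\lfloor n/N\rfloor$. Compute $\widehat g$ within each group, with $r$ defined from $n$ and $\rho$ as before. Choose $\varepsilon\le\kappa/16$ small enough for Section VII-E to apply with $C_0=12N$. If $r<r_0$ or $n$ is bounded, the trivial band suffices.

By (1) and (2),
$$r^2/n\le\rho\ell e^{\varepsilon\ell}\le4n^{-\kappa+4\varepsilon}\log n\le Cn^{-\kappa/2}.$$
Also $\ell\ge\kappa\log n$. Hence (10) gives $\theta\le Cn^{-\alpha\kappa/2}$.

The $N$ estimators are independent. By (17), at any given point their median has error above $Cr^{-\alpha}$ with probability at most $2^N(C\theta)^{N/2}\le Cn^{-2}$. Apply this at the $(r+1)^2\le4n$ points of the grid with spacing $1/r$, and let $\check g$ equal the median at the nearest grid point. By Hölder continuity, $\sup|\check g-g|\le Cr^{-\alpha}$ except with probability $C/n$. This is at most $\gamma$ for large $n$. ■

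### G. Proof of Theorem 3

*1) Upper bound.* The case $r<r_0$ is again trivial. Otherwise, condition as in step 4 of Section VII-E, and put
$$c_1=\frac{\mathbb E\bar H_1-u}{\mathbb E\bar J_1},\qquad W_1(s)=H(x-d(s))-c_1J(x-d(s)).$$
Define $c_2,W_2$ in the same way from $y$ and $v$. By (3) and the accuracy of $x$, we have $|\mathbb E\bar H_1-u|\le C/r$. Hence $|c_1|\le C$.

The function $E_1=W_1-\mathbf 1_{[0,u]}$ has integral zero, and Lemma 2 gives $|E_1(s)|\le C(1+r|s-u|)^{-3}$. Its integral against any 1-Lipschitz function is therefore $O(r^{-2})$. The same holds for $E_2=W_2-\mathbf 1_{[0,v]}$. Consequently,
$$\iint gW_1W_2-G(u,v)=\iint g(s,t)\big[E_1(s)W_2(t)+\mathbf 1_{[0,u]}(s)E_2(t)\big]\,ds\,dt=O(r^{-2}).$$

Next, $\widehat c_1-c_1=(\bar H_1-u-c_1\bar J_1)/\bar J_1$. The numerator is centered, with variance at most $C\sigma^2$. By (12), (15) and (16), each $S(P,P')$ has variance at most
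$$C\big(\sigma^2+B^2/(n\lambda)\big)\le C(\sigma^2+r^{-4}),$$
where we used $\theta\le1$.

Take $\varepsilon$ small and then $C$ large. By (13), (14) and Chebyshev's inequality, with probability at least $1-\gamma/4$ we have
$$|\widehat c_l-c_l|\le Cr\sigma\le C,\qquad |S(P,P')-\mathbb ES(P,P')|\le C(\sigma+r^{-2})$$
for both $l$ and all four pairs $(P,P')$. In $\widehat G$, every random coefficient multiplies a statistic that contains $J$, and such a statistic has mean $O(1/r)$. On this event, therefore,
$$|\widehat G(u,v)-G(u,v)|\le C(\sigma+r^{-2}).$$

Finally, $B/(nr)\le1/n$ if $r\ge B$. If $r<B$, then $B/(nr)\le r^{-4}$, because $B^4\le n$. Thus $\sigma+r^{-2}\le C(n^{-1/2}+R^{-2})$. A union bound over the four corners of the block completes the upper bound.

*2) Lower bound.* Use the graphon $g(s,t)=(2+s)(2+t)/12$. It takes values in $[1/3,3/4]$ and is affine in each variable, with slope in $[1/6,1/4]$. Hence $g^f\in\mathcal G$ for every density $f$ with values in $[1/2,3/2]$. Moreover,
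$$p_{ij}(g^f)=\frac{z_iz_j}{12},\qquad z_l=2+K\int_{b_l}\psi .$$

Let $u\in(0,1)$ be an endpoint of $b_i$, and take $\epsilon\le1/(2K)$. Suppose that $f-1$ is symmetric about $u$ and vanishes outside $[u-\epsilon/2,u+\epsilon/2]$. Put
$$\Omega=\int|s-u|\,(f(s)-1)\,ds .$$
Then $\psi$ fixes all block endpoints. Relative to $f\equiv1$, the numbers $z_l$ for the blocks to the left and right of $u$ change by $-K\Omega/2$ and $K\Omega/2$, and the others do not change. Note that $|K\Omega/2|\le1/(2K)$. The unperturbed $z_l$ are at least 2, and adjacent ones differ by $1/K$. Whether $b_j$ equals $b_i$, is its neighbor across $u$, or is another block, it follows that
$$|p_{ij}(g^f)-p_{ij}(g)|\ge|\Omega|/48. \tag{18}$$

First let $f-1$ equal $\epsilon/\sqrt n$ for $|s-u|\le\epsilon/4$, and $-\epsilon/\sqrt n$ for $\epsilon/4<|s-u|\le\epsilon/2$. Then $\int(f-1)^2=\epsilon^3/n$, so the total variation distance is at most $\epsilon$, as before. Also $|\Omega|=\epsilon^3/(8\sqrt n)$. By (4) and (18), $\mathcal L(p_{ij})\ge cn^{-1/2}$. This finishes the proof if $R^2>\sqrt n$.

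If $R^2\le\sqrt n$, then $\lambda\le\sqrt n$ by (1), and so $2\ell\ge\log n$. Use (5) with $M=2$, and the density (8) with $z=u$. The argument for (9) applies with $q_l(t)=g(x+t,w_l)$. Summing by parts twice gives
$$\sum_j|j|\,a_j=-2\binom{2k-2}{k-1}\Big/\binom{2k}k=-\frac k{2k-1}.$$
Therefore
$$|\Omega|=\frac{h^2}2\left|\frac14-\frac k{2k-1}\right|\ge\frac{h^2}8,$$
and (4) and (18) yield $\mathcal L(p_{ij})\ge cR^{-2}$. ■

### H. Proof of Corollary 1

(i) By Theorem 1, the length tends to zero exactly when $R\to\infty$. In that case, (1) and (2) give $1/\lambda\le n^{4/R}=n^{o(1)}$. Conversely, suppose that $\lambda\ge n^{-o(1)}$. For $\lambda\ge\sqrt n$ we have $R^2\ge\sqrt n$. For $\lambda<\sqrt n$ we have $\ell\ge\frac12\log n$, whereas $M\log(1+M/\lambda)=o(\log n)$ for each fixed $M$. Hence $R\to\infty$.

(ii) If $\rho$ is bounded away from zero, then $R\asymp\sqrt n\asymp(n\lambda)^{1/4}$. If $\rho\to0$ along a subsequence, then along it (1) gives
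$$\frac{R^4}{n\lambda}\le\max\Big\{\frac{256}{n\lambda},\ \rho\ell^2e^{\ell/2}\Big\}\to0 .$$

(iii) By Theorem 3, the condition is $R^2\ge c\sqrt n$. It holds if $\lambda\ge c'\sqrt n/\log n$, because $R^2\ge\lambda\log(en/\lambda)$ and the right side increases on $(0,n]$. Conversely, if $R^2\ge c\sqrt n$, then (1) and (2) give $R^2\le C\lambda\log n$. ■
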